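# A deterministic interior pivoting algorithm for $P_*(\kappa)$-LCP with an operation count independent of $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a deterministic algorithm that computes an exact solution of any solvable linear complementarity problem with real data $(M_0+Q,\,q)$, where $M_0$ is a $P_*(\kappa)$-matrix of order $n$ and $Q$ is a nonnegative diagonal matrix, possibly zero. The algorithm keeps its iterates positive and works on a complementary tableau, using principal pivots of order at most two and changes of the nonbasic variables. It takes $O((1+4\kappa)^2n^4\log(2n(1+4\kappa)\chi))$ steps, where $\chi$ is the circuit imbalance of $[-M_0\ \ I]$. Each step costs $O(n^2)$ operations in exact real arithmetic with square roots. The bound depends neither on $q$ nor on $Q$. In particular, separable convex quadratic programs with a totally unimodular constraint matrix are solved in a number of such operations that is polynomial in the dimension alone.

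**Keywords:** $P_*(\kappa)$-linear complementarity problem, principal pivoting, circuit imbalance, long step, finite termination.

## 1. Introduction

We study the linear complementarity problem (LCP)

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0,$$

where $q\in\mathbf R^n$, products of vectors are taken componentwise, and $M\in\mathbf R^{n\times n}$ is a $P_*(\kappa)$-matrix. This means that $\kappa\ge 0$ and

$$\sum_i u_i(Mu)_i+4\kappa\sum_i\big(u_i(Mu)_i\big)^+\ge0\qquad\text{for all }u\in\mathbf R^n. \tag{1}$$

The monotone case $\kappa=0$ contains linear optimization (LO) and convex quadratic programming [2].

Two families of methods are used for $(P)$. Pivoting methods end with an exact solution, but the classical rules can take exponentially many steps, even for positive definite matrices [5]. Polynomial bounds are known for special classes [6] and, with randomization, for LO [7]. Interior-point methods are polynomial in $n$, $\kappa$ and the encoding length $L$ of $(M,q)$. Kojima et al. [3] obtained $O((1+\kappa)\sqrt nL)$ iterations. Recently, Ma, Végh and Vladu [4] lowered the dependence on $\kappa$ to a square root, at the price of a larger power of $n$.

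For LO the dependence on the right-hand side can be removed. This was shown by Tardos [8] for integer matrices and by Vavasis and Ye [9] for real ones. Dadush et al. [10] expressed such bounds through the circuit imbalance, and strongly polynomial algorithms for general LO have lately been announced, see [11].

Less is known beyond LO. Granot and Skorin-Kapov [12] extended Tardos's method to strictly convex quadratic programs, and the preprocessing of Frank and Tardos [13] can shorten a rational $q$. Both need a rational matrix, and the bounds depend on its encoding length, Hessian included. Végh [14] removed the dependence on a diagonal Hessian for network flow constraints.

Our starting point is a question of Li, Wu and Zhang [1]. Their feasibility step satisfies $s\Delta x+x\Delta s=\beta xs$, so to first order it multiplies all products $x_is_i$ by the same factor $1+\beta$. They treat $-1/(17\sqrt n(1+4\kappa)^{3/2})\le\beta\le0$ and ask for a wider range. We construct a finite, nonlinear counterpart of this step. Its common factor is found by a shortest path computation, and it can be arbitrarily small, or zero. We then prove that the factor is forced to be moderate only near $O(n^2)$ values of the barrier parameter, whatever $q$ is.

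The outcome is Theorem 1. Let $M=M_0+Q$, where $M_0$ is a $P_*(\kappa)$-matrix and $Q\ge0$ is diagonal. Then a solvable problem $(P)$ is solved exactly in a number of operations polynomial in $n$, $\kappa$ and the logarithm of the circuit imbalance of $[-M_0\ \ I]$. To our knowledge, no bound independent of $q$ was known for real $P_*(\kappa)$-matrices, and none independent of $Q$ was known for general integer $M_0$, even when $\kappa=0$. The algorithm is deterministic, needs no starting point and solves no Newton system.

The result has three limitations.

- We count arithmetic operations, comparisons and square roots of real numbers, and do not bound bit sizes.
- The nonbasic variables stay positive until the last step, so the result does not concern Lemke's rule or the criss-cross rule.
- The dependence on $\kappa$ is worse than in [4]. The gain is the removal of $L$.

Several ingredients have antecedents. Our edge steps are those of the convex simplex method [15]. Mehrmann and Poloni [16] used principal pivots of order one and two to bound the entries of a symmetric tableau, and well-scaled bases serve as preconditioners in [17]. The three orders of magnitude $1,\sqrt\mu,\mu$ of the variables as $\mu\to0$ are known from [18]. Lemma 8 below describes the magnitudes for every $\mu$.

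We use the following notation. Put $K=1+4\kappa$ and $a^{\pm}=\max\{\pm a,0\}$. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a square matrix $A$, let $\mathcal L(A)=\{(u,Au)\}$. The coordinates of this space come in complementary pairs, and $\bar k$ denotes the partner of $k$. We write $z=(x,s)$, and $\mathcal F=\{z\ge0:s=Mx+q\}$ is the feasible set.

A *circuit* of a subspace is a nonzero vector of minimal support. The *circuit imbalance* is

$$\chi(A)=\max\{|g_k|/|g_l| : g\text{ a circuit of }\mathcal L(A),\ g_l\ne0\}.$$

For integer $A$, Cramer's rule bounds $\chi(A)$ by the largest absolute value of a minor of $A$, the empty minor being $1$. Throughout, $M=M_0+Q$ as above,

$$\chi=\chi(M_0),\qquad \Lambda=2nK\chi,$$

and $q\neq0$, since otherwise $z=0$ solves $(P)$.

## 2. Preliminaries

Property (1) is inherited by principal submatrices. It is preserved by principal pivots, by adding a nonnegative diagonal matrix, and by $A\mapsto DAD$ for positive diagonal $D$. All principal minors of a $P_*(\kappa)$-matrix are nonnegative [3].

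We also use the conformal decomposition [19]: every vector $d$ of a subspace of $\mathbf R^N$ is a sum of at most $N$ circuits $g$ with $gd\ge0$ and $|g|\le|d|$.

**Lemma 1.** *Let $A$ be a $P_*(\kappa)$-matrix.*

(a) *If $u_i(Au)_i\le a_i-b_i$ for all $i$, with $a,b\ge0$, then $\sum b_i\le K\sum a_i$.*

(b) *$I+A$ is nonsingular and $\|(I+A)^{-1}\|\le\sqrt K$.*

(c) *If $z,z'\in\mathcal F$, then $\sum_k z'_kz_{\bar k}\le K(x^Ts+x'^Ts')$.*

*Proof.* By (1), $0\le\sum(a_i-b_i)+4\kappa\sum a_i$, which is (a). If $u+Au=b$, then $u_i(Au)_i=u_ib_i-u_i^2\le\frac12b_i^2-\frac12u_i^2$, so (a) gives (b). For (c), apply (a) to $M$ and the identity $(x-x')(s-s')=(xs+x's')-(xs'+x's)$. ∎

These estimates are standard. The sharp form of (b) is in [4].

**Lemma 2.** *Let $A$ be a $P_*(\kappa)$-matrix and let $E$ consist of distinct columns of $I$. Then*

$$\hat A=\begin{pmatrix}A&E\\-E^T&0\end{pmatrix}$$

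*is a $P_*(\kappa)$-matrix and $\chi(\hat A)\le\chi(A)$.*

*Proof.* The space $\mathcal L(\hat A)$ is given by $s=Ax+Ef$, $t=-E^Tx$, with pairs $(x_j,s_j)$ and $(f_j,t_j)$. For each index $j$ selected by $E$, we have $x_js_j+f_jt_j=x_j(Ax)_j$. Splitting a term in two leaves the first sum in (1) unchanged and does not decrease the second. So $\hat A$ satisfies (1).

If a circuit of $\mathcal L(\hat A)$ has $s_j\ne0$ and $f_j\ne0$, it is a multiple of the vector with $s_j=f_j=1$ and all other entries zero. Otherwise its nonzero entries are, up to sign and repetition, those of $(x,Ax)$. The latter is a circuit of $\mathcal L(A)$. Indeed, a vector of smaller support would extend to a vector of smaller support in $\mathcal L(\hat A)$, by using the same one of $s_j,f_j$ for each $j$. ∎

Let $J=\{j:Q_{jj}>0\}$. Let $\hat M$ be the matrix of Lemma 2 for $A=M_0$ and the columns indexed by $J$, and put $\hat{\mathcal L}=\mathcal L(\hat M)$. This space has at most $4n$ coordinates. We call $x_j,s_j$ its *original* coordinates and $f_j,t_j$ its *extra* coordinates. Every $(x,s)\in\mathcal L(M)$ has a *lift* in $\hat{\mathcal L}$, given by

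$$f_j=Q_{jj}x_j,\qquad t_j=-x_j\qquad(j\in J). \tag{2}$$

The space $\hat{\mathcal L}$ is used only in proofs.

### 2.1 The perturbed problems

To obtain a starting point we use, as in [3], the problem

$$(P_\rho)\qquad s=Mx+q+f,\quad t=\rho e-x,\quad xs=0,\quad ft=0,\quad x,f,s,t\ge0,$$

where $\rho>0$. By Lemma 2 it has the same form as $(P)$, with order $2n$, the same $\kappa$ and no larger $\chi$. Let $\omega$ be the largest of the numbers $1$, $Q_{jj}$ and $1/Q_{jj}$, $j\in J$.

**Lemma 3.** *If $(P)$ is solvable, it has a solution with $\|z^*\|_\infty\le64n^2K\chi^2\omega\|q\|_1$. If $(P)$ has a solution with $x^*<\rho e$, then every solution of $(P_\rho)$ has $f=0$, and hence solves $(P)$.*

*Proof.* Take a solution $z^*$ of least $1$-norm, and suppose that $Z=\|z^*\|_\infty$ exceeds the bound. Let $d$ be the lift of $z^*-(0,q)$. Its original pairs have products $-x_i^*q_i\le Z|q_i|$, and its extra pairs have products $-Q_{jj}(x_j^*)^2$. Lemma 1(a) gives $Q_{jj}(x_j^*)^2\le KZ\|q\|_1$. So every extra coordinate of $d$ has absolute value at most

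$$\sqrt{K\omega Z\|q\|_1}<\frac{Z}{8n\chi}.$$

Since $\|d\|_\infty\ge Z/2$, a conformal decomposition of $d$ contains a circuit $g$ with $\|g\|_\infty\ge Z/(8n)$. Its nonzero entries have absolute value at least $Z/(8n\chi)>2\|q\|_\infty$. Thus $g$ vanishes on the extra coordinates, and may be regarded as a vector of $\mathcal L(M)$.

On the original coordinates, $-\|q\|_\infty\le d_k\le z_k^*+\|q\|_\infty$. This gives $0\le g/2\le z^*$. Then $z^*-g/2$ is a solution of smaller norm, a contradiction.

For the second statement, $z^*$ extends to a solution of $(P_\rho)$ with $t^*>0$. Lemma 1(c), applied to $(P_\rho)$, gives $f^Tt^*=0$ for every solution. ∎

### 2.2 The main iteration

We describe the iteration for $(P)$ and apply it to $(P_\rho)$ in Section 3.4.

The algorithm keeps a point $z\in\mathcal F$ with $z>0$, a parameter $\mu>0$ and a complementary basis. In the $i$-th pair, let $y_i$ be the basic variable and $u_i$ the nonbasic one, so that $s=Mx+q$ is equivalent to $y=\bar q+\bar Mu$. Define

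$$T_{ij}=\frac{\bar M_{ij}u_j}{y_i}\quad(1\le i,j\le n),\qquad T_{i0}=\frac{\bar q_i}{y_i},\qquad\text{so that}\quad\sum_{j=0}^nT_{ij}=1. \tag{3}$$

The symbol $T$ denotes the $n\times n$ part. The basis is *stable* if all principal minors of $T$ of order one and two are at most $2$.

As in [1], put $v=\sqrt{xs/\mu}$ and $\delta=\frac12\|v-v^{-1}\|$. We call $z$ *centered* if $\delta^2\le n$. Since $\|v\|^2+\|v^{-1}\|^2=4\delta^2+2n$, a centered point satisfies

$$\|v\|^2+\|v^{-1}\|^2\le6n,\qquad \frac{\mu}{6n}\le x_is_i\le6n\mu. \tag{4}$$

Each main iteration will begin with

$$\|v\|^2+\|v^{-1}\|^2\le18n,\qquad |T_{ij}|\le84n\sqrt K\quad(1\le i,j\le n). \tag{5}$$

The centering phase uses two kinds of steps. A *principal pivot* changes the basis and leaves $z$ fixed. An *edge step* changes one nonbasic variable. For an edge step, compute

$$c=(I+T)^T(v^2-e),\qquad\gamma_j=1+v_j^2T_{jj}+\sum_iT_{ij}^2,$$

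and choose $j$ maximizing $c_j^2/\gamma_j$. Multiply $u_j$ by $1+\alpha$ and update $y$, where

$$\sigma=\min\Big\{1,\frac{|c_j|}{\sqrt{\gamma_j}}\Big\},\qquad\alpha=-\operatorname{sign}(c_j)\frac{\sigma}{2\sqrt{\gamma_j}}. \tag{6}$$

The centering phase is followed by a *long step*. Put $\theta=1/(2n+2)$ and consider, in positive variables $p_0,\dots,p_n$, the problem

$$\max\ p_0\quad\text{subject to}\quad\begin{cases}p_ip_j=1&\text{if }|T_{ij}|>\theta,\\ p_ip_j|T_{ij}|\le\theta&\text{if }|T_{ij}|\le\theta,\end{cases}\qquad 1\le i\le n,\ \ 0\le j\le n. \tag{7}$$

The all-one vector is feasible. A feasible $p$ defines

$$\lambda=1/p_0,\qquad u_j^+=\lambda p_ju_j,\qquad y^+=\bar q+\bar Mu^+,\qquad\mu^+=\lambda^2\mu/2. \tag{8}$$

The number $\lambda^2$ plays the role of $1+\beta$ in [1]. The algorithm is given in Fig. 1.

```
Input: z > 0 in F, μ > 0 and a complementary basis satisfying (5).
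loop
   centering phase:
   loop
      while T has a principal minor of order 1 or 2 larger than 2 do
         make the corresponding principal pivot;
      if δ² ≤ n then end the centering phase;
      make the edge step (6);
   long step:
   solve (7);
   if (7) is unbounded then output the solution of Lemma 6(c) and stop;
   update z and μ by (8), using an optimal p.
```

Fig. 1 Interior pivoting algorithm

A pivot or an edge step, including its selection, costs $O(n^2)$ operations. The algorithm uses neither $\kappa$ nor $\chi$.

## 3. Analysis of the algorithm

### 3.1 Effect of the centering steps

Let $V=\operatorname{diag}(v)$ and $H=VTV^{-1}$. Then $H=D\bar MD$ with $D=\operatorname{diag}(\sqrt{u/y})$. So $H$ is a $P_*(\kappa)$-matrix with the same principal minors as $T$.

**Lemma 4.** *If the basis is stable, then $|H_{ij}|\le7\sqrt K$. If also $z$ is centered, then $|T_{ij}|\le42n\sqrt K$ for $1\le i,j\le n$.*

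*Proof.* The diagonal entries of $H$ lie in $[0,2]$. For $i\ne j$, let $H'$ be the principal submatrix on $\{i,j\}$. Then

$$1\le\det(I+H')=1+H_{ii}+H_{jj}+\det H'\le7.$$

The number $-H_{ij}/\det(I+H')$ is an entry of $(I+H')^{-1}$, so Lemma 1(b) gives the first claim. The second follows from $T_{ij}=H_{ij}v_j/v_i$ and (4). ∎

**Lemma 5.** *A centering phase that starts from (5) keeps $z$ positive. It ends at a centered point with a stable basis after $O(K^2n^2)$ edge steps and $O(Kn^{3/2})$ pivots.*

*Proof.* Let $\Psi=\sum_i(v_i^2-1-\log v_i^2)\ge0$. Initially $\Psi\le\|v\|^2+\|v^{-1}\|^2-2n\le16n$.

An edge step multiplies $y_i$ by $1+\alpha T_{ij}$. By (6), $|\alpha|\le\frac12$ and $|\alpha T_{ij}|\le\frac12$, so $z$ stays positive. Since $-\log(1+a)\le-a+a^2$ for $|a|\le\frac12$, the change in $\Psi$ is

$$\alpha\Big(v_j^2+\sum_iv_i^2T_{ij}\Big)+\alpha^2v_j^2T_{jj}-\log(1+\alpha)-\sum_i\log(1+\alpha T_{ij})\le\alpha c_j+\alpha^2\gamma_j\le-\frac{\sigma^2}4. \tag{9}$$

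When an edge step is made, the basis is stable and $\delta^2>n$, so $\|v^{-1}\|^2\le6\delta^2$. By Lemma 4, for every $j$,

$$\frac{\gamma_j}{v_j^2}=\frac1{v_j^2}+T_{jj}+\sum_i\frac{H_{ij}^2}{v_i^2}\le2+50K\|v^{-1}\|^2\le302K\delta^2 .$$

Moreover $V^{-1}c=(I+H)^T(v-v^{-1})$. By Lemma 1(b), some $j$ has $c_j^2/v_j^2\ge4\delta^2/(Kn)$. Therefore $\sigma^2\ge1/(76K^2n)$.

By (9), the values of $\sigma^2$ sum to at most $64n$ over the phase. So there are $O(K^2n^2)$ edge steps, and

$$\sum|\alpha|\le\tfrac12\sum\sigma=O(Kn^{3/2}). \tag{10}$$

To count pivots, let $B$ be the matrix of basic columns of $[-M\ \ I]$, and put

$$\Phi(B,z)=\log|\det B|-\sum_j\log u_j .$$

A principal pivot on an index set $S$ adds $\log\det T_{SS}$ to $\Phi$. So every pivot of the algorithm adds more than $\log2$. As there are finitely many bases, every run of pivots is finite, and the phase ends. An edge step lowers $\Phi$ by at most $|\alpha|$.

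Let $(B',z')$ and $(B,z)$ be the first and last states of the phase. The basis $B$ arises from $B'$ by one block principal pivot. By (5) and Hadamard's inequality,

$$\Phi(B,z')-\Phi(B',z')\le n\log(84n^{3/2}\sqrt K).$$

Lemma 1(c), (4) and (5) give $z'\le144Kn^2z$, so

$$\Phi(B,z)-\Phi(B,z')\le n\log(144Kn^2).$$

Together with (10), these estimates bound the number of pivots by $O(Kn^{3/2})$. ∎

### 3.2 Effect of the long step

**Lemma 6.** *Let $z$ be centered and let the basis be stable.*

(a) *For every feasible $p$ of (7), the point (8) is positive, satisfies $\frac12\lambda^2xs\le x^+s^+\le\frac32\lambda^2xs$, and satisfies (5) for $\mu^+$.*

(b) *Problem (7) can be solved, or found unbounded, in $O(n^2)$ operations.*

(c) *If (7) is unbounded, an exact solution of $(P)$ is obtained in $O(n^2)$ operations.*

*Proof.* (a) By (3), $y_i^+=\eta_i\lambda y_i/p_i$, where

$$\eta_i=\sum_{j=0}^nT_{ij}p_ip_j=1+\sum_{j=0}^nT_{ij}(p_ip_j-1).$$

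A term of the last sum vanishes if $|T_{ij}|>\theta$. Otherwise it is a difference of two numbers of the same sign, each of absolute value at most $\theta$. Hence $|\eta_i-1|\le(n+1)\theta=\frac12$.

It follows that $z^+>0$ and $x_i^+s_i^+=\eta_i\lambda^2x_is_i$. Thus $v^2\le(v^+)^2\le3v^2$. Also $|T^+_{ij}|=|T_{ij}|p_ip_j/\eta_i\le2\max\{|T_{ij}|,\theta\}$. Now (5) follows from (4) and Lemma 4.

(b) We use the usual doubling device for inequalities in two variables. Form a digraph with nodes $j^+,j^-$ for $0\le j\le n$. The constraints of (7) consist of inequalities $p_ip_j\le b$ with $b\ge1$, and inequalities $p_ip_j\ge1$.

- For each inequality of the first kind, add arcs $i^-\to j^+$ and $j^-\to i^+$ of weight $b$.
- For each inequality of the second kind, add arcs $i^+\to j^-$ and $j^+\to i^-$ of weight $1$.

Let $\operatorname{dist}(a)\in[1,\infty]$ be the least product of weights along a path from $0^-$ to the node $a$. Dijkstra's algorithm, in multiplicative form, finds these values in $O(n^2)$ operations.

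If $p$ is feasible, the labels $\pi(j^\pm)=p_j^{\pm1}$ satisfy $\pi(a')\le b\,\pi(a)$ on each arc $a\to a'$ of weight $b$. Hence $p_0^2\le\operatorname{dist}(0^+)$.

Conversely, take a finite $R$ with $1\le R\le\operatorname{dist}(0^+)$. The labels $\pi=\min\{\operatorname{dist},R\}$ satisfy all the arc inequalities. Multiplying the two inequalities that belong to one constraint shows that

$$p_j=\sqrt{\pi(j^+)/\pi(j^-)}$$

is feasible, and $p_0^2=R$.

(c) Here $\operatorname{dist}(0^+)=\infty$. Let $R\to\infty$. Then $\lambda p_j$ tends to $\operatorname{dist}(j^-)^{-1/2}$ if $\operatorname{dist}(j^-)<\infty=\operatorname{dist}(j^+)$, and to $0$ otherwise. Multiply each $u_j$ by this limit and recompute $y$. By (a), the resulting point is a limit of feasible points whose products tend to zero. So it solves $(P)$. ∎

### 3.3 Upper bound for the number of main iterations

Every main iteration at least halves $\mu$. If the algorithm does not stop, its centered points are bounded by Lemma 1(c) and accumulate at a solution. So $(P)$ is solvable whenever the input of Fig. 1 exists. Fix any solution $z^*$.

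In this subsection, $a\lesssim b$ means $a\le\Lambda^{c}b$ for an absolute constant $c$, and $a\approx b$ means $a\lesssim b\lesssim a$. Since $\Lambda\ge2$, this notation absorbs numerical constants and fixed powers of $n$, $K$ and $\chi$.

In Lemmas 7–9, $z$ is centered for $\mu$ and the basis is stable. Lemma 1(c) and (4) give

$$z^*\le36Kn^2z. \tag{11}$$

Give each coordinate $k$ of $\hat{\mathcal L}$ a *scale* $h_k$. The scale is $z_k$ for an original coordinate, $\sqrt{\mu Q_{jj}}$ for $f_j$, and $\sqrt{\mu/Q_{jj}}$ for $t_j$. Then $h_kh_{\bar k}\approx\mu$ for all $k$. By (2), a vector $d\in\hat{\mathcal L}$ is a lift exactly when the two entries of $d/h$ in each extra pair sum to zero.

For a vector $\xi$ indexed by these coordinates, let $\Pi\xi$ list its $n$ nonbasic original entries and the sums of its extra pairs.

**Lemma 7.** *Every $d\in\hat{\mathcal L}$ satisfies $\|d/h\|_\infty\lesssim\|\Pi(d/h)\|_\infty$.*

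*Proof.* Put $N=\|\Pi(d/h)\|_\infty$. Let $b$ have one entry for each pair: zero for an original pair, and the pair sum of $d/h$ for an extra pair. Split $h=(h',h'')$ according to $\hat{\mathcal L}=\{(w,\hat Mw)\}$. With $D=\operatorname{diag}(\sqrt{h'/h''})$, the system $w/h'+\hat Mw/h''=b$ reads

$$(I+D\hat MD)D^{-1}w=\sqrt{h'h''}\,b .$$

By Lemma 1(b) it has a solution, and $d'=(w,\hat Mw)$ satisfies $\|d'/h\|_\infty\lesssim N$.

The difference $d-d'$ is a lift. Put $\xi=(d-d')/h$. Its nonbasic entries are $\lesssim N$ in absolute value, and by Lemma 4 so are its basic entries. Thus the original pairs of $d-d'$ have products $\lesssim\mu N^2$. An extra pair $\{k,\bar k\}$ has product $-\mu\xi_k^2=-\mu\xi_{\bar k}^2$. Lemma 1(a) for $\hat M$ now gives $|\xi_k|\lesssim N$ on the extra coordinates as well. ∎

We call the following functions of $\mu$ *levels*, of *degree* $0$, $1$ and $2$ respectively:

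$$z_l^*;\qquad\qquad\sqrt\mu,\ \ \sqrt{\mu Q_{jj}},\ \ \sqrt{\mu/Q_{jj}};\qquad\qquad\mu/z_l^* .$$

Here $z_l^*>0$ and $j\in J$. If $\ell$ is a level, so is $\mu/\ell$. A value $\mu>0$ is *critical* if two levels of different degrees coincide there. Since $z^*$ has at most $n$ positive entries, there are at most $n^2+2n(2n+1)\le7n^2$ critical values.

**Lemma 8.** *For every coordinate $k$ there is a level $\ell$ with $h_k\approx\ell(\mu)$.*

*Proof.* The claim is clear for extra coordinates, and it holds for $k$ if and only if it holds for $\bar k$. By (11), it also holds for any original pair that contains an index $l$ with $z_l^*\ge z_l/2$.

Consider any other original pair, labelled so that $z_k\ge z_{\bar k}$. Let $d$ be the lift of $z-z^*$. Then $d_k\ge z_k/2$ and $d_{\bar k}\ge z_{\bar k}/2$. By (11) and Lemma 7, $|d|\lesssim h$. A conformal decomposition of $d$ contains a circuit $g$ with $d_k/(4n)\le g_k\le d_k$. For every $l$ in its support,

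$$z_k\approx|g_l|\le|d_l|\lesssim h_l. \tag{12}$$

Suppose first that the support contains a pair $\{l,\bar l\}$. Then $\mu\lesssim z_k^2\lesssim h_lh_{\bar l}\lesssim\mu$, so $z_k\approx\sqrt\mu$.

Otherwise consider $g-\varepsilon d\in\hat{\mathcal L}$. A pair that meets the support of $g$ in $l$ has product $-\varepsilon g_ld_{\bar l}+O(\varepsilon^2)$. Every other pair has product $O(\varepsilon^2)$. Apply (1) to $\hat M$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives

$$\sum_l(g_ld_{\bar l})^+\le K\sum_l(g_ld_{\bar l})^- .$$

The left side is at least $g_kd_{\bar k}\gtrsim\mu$. So some $l$ has $-g_ld_{\bar l}\gtrsim\mu$. Since $|g_l|\approx z_k$ and $|d_{\bar l}|\lesssim\mu/h_l$, we get $h_l\lesssim z_k$. By (12), $h_l\approx z_k$.

It remains to see that the claim holds for $l$. This is clear if $l$ is extra. If $l$ is original, then $d_ld_{\bar l}<0$, because $g_l$ has the sign of $d_l$. Hence $z_l^*>z_l$ or $z^*_{\bar l}>z_{\bar l}$, and the first paragraph applies. ∎

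**Lemma 9.** *There is an absolute constant $C$ such that the following holds with $G=\Lambda^C$. If $0<\lambda\le1$ and the interval $[\lambda^2\mu/G^2,\,G^2\mu]$ contains no critical value, then (7) has a feasible solution with $p_0=1/\lambda$.*

*Proof.* The constants hidden in $\lesssim$ below do not depend on $C$, which is taken large enough to dominate them.

By Lemma 8, choose levels $\ell_k$ with $\ell_k(\mu)\approx h_k$ and $\ell_{\bar k}=\mu/\ell_k$. For an extra coordinate, take the level that defines its scale. Let $\nu(k)$ be the degree of $\ell_k$. Then $\nu(k)+\nu(\bar k)=2$, and extra coordinates have degree $1$. Let $\tau$ be either $1$ or $\lambda$, and put

$$h_k(\tau)=\tau^{\nu(k)}h_k\approx\ell_k(\tau^2\mu).$$

*Step 1: separation of the scales.* At a parameter $\mu'$, the ratio of two levels of different degrees is $(\mu'/\mu_c)^{\pm1/2}$ or $(\mu'/\mu_c)^{\pm1}$, where $\mu_c$ is critical. So one of the two levels is at least $G$ times the other on the whole of $[\lambda^2\mu,\mu]$. Consequently,

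$$h_l(\tau)\lesssim h_k(\tau)/G\qquad\text{if }\nu(l)\ne\nu(k)\text{ and }\ell_l(\mu)\le\ell_k(\mu). \tag{13}$$

A positive $z_k^*$ is itself a level of degree $0$. For large $C$, (11) excludes $z_k^*\ge G\ell_k(\mu)$. Hence, for original coordinates,

$$z_k^*\lesssim h_k(\tau)/G\qquad\text{if }\nu(k)\ne0. \tag{14}$$

*Step 2: the degrees nearly decouple.* For $a\in\{0,1,2\}$, let $P_a$ set to zero all entries whose degree is not $a$. We claim that, for $d\in\hat{\mathcal L}$ and $\xi=d/h(\tau)$,

$$\|P_a\xi\|_\infty\lesssim\|\Pi P_a\xi\|_\infty+\|\xi\|_\infty/G. \tag{15}$$

Take a circuit $g$ in a conformal decomposition of $d$. Let $l$ minimize $\ell_l(\mu)$ over its support, and call $\nu(l)$ the degree of $g$. For every $k$ we have $|g_k|\le\chi|g_l|\le\chi\|\xi\|_\infty h_l(\tau)$. If $k$ is in the support and $\nu(k)\ne\nu(l)$, then (13), used at $\tau$ and at $1$, gives

$$\frac{|g_k|}{h_k(\tau)}\lesssim\frac{\|\xi\|_\infty}G,\qquad\frac{\tau^{-\nu(l)}|g_k|}{h_k}\lesssim\frac{\|\xi\|_\infty}G. \tag{16}$$

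Let $d'\in\hat{\mathcal L}$ be $\tau^{-a}$ times the sum of the circuits of degree $a$. Then

$$\|d'/h-P_a\xi\|_\infty\lesssim\|\xi\|_\infty/G .$$

Indeed, the first estimate in (16) covers the coordinates of degree $a$, and the second covers the others. Applying Lemma 7 to $d'$ proves (15).

*Step 3: the tableau.* Put $\nu(u_0)=0$ and

$$T_{ij}(\tau)=\tau^{\nu(u_j)-\nu(y_i)}T_{ij}\qquad(0\le j\le n).$$

Call $(i,j)$ *mixed* if $\nu(u_j)\ne\nu(y_i)$.

Fix $j\ge1$. Let $d$ be the lift of the vector of $\mathcal L(M)$ whose only nonzero nonbasic entry is at $u_j$. Normalize it so that $\xi=d/h(\tau)$ has entry $1$ there. The entry of $\xi$ at $y_i$ is then $T_{ij}(\tau)$.

Both members of an extra pair have the same degree. So $\Pi P_a\xi$ is a unit vector for $a=\nu(u_j)$, and it is zero for the other values of $a$. Taking the maximum over $a$ in (15) gives $\|\xi\|_\infty\lesssim1+\|\xi\|_\infty/G$. For large $C$ this yields $\|\xi\|_\infty\lesssim1$. A second use of (15) gives

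$$|T_{ij}(\tau)|\lesssim1\quad\text{for all }i,\qquad\qquad|T_{ij}(\tau)|\lesssim1/G\quad\text{for mixed }(i,j). \tag{17}$$

Now let $(i,0)$ be mixed, so that $\nu(y_i)\ne0$. From $\bar q=y^*-\bar Mu^*$ we obtain

$$|T_{i0}(\tau)|\le\frac{y_i^*}{\tau^{\nu(y_i)}y_i}+\sum_{j=1}^n|T_{ij}(\tau)|\,\frac{u_j^*}{\tau^{\nu(u_j)}u_j}\lesssim\frac1G .$$

Here (14) bounds the first term. For the terms with $\nu(u_j)\ne0$, use (14) and the first part of (17). For those with $\nu(u_j)=0$, use (11) and the second part of (17).

*Step 4: a feasible solution.* For large $C$, all mixed entries satisfy $|T_{ij}|\le\theta$ and $|T_{ij}(\lambda)|\le\theta$. Put $p_j=\lambda^{\nu(u_j)-1}$ for $0\le j\le n$. Then $p_0=1/\lambda$ and $p_ip_j=\lambda^{\nu(u_j)-\nu(y_i)}$.

If $(i,j)$ is not mixed, then $p_ip_j=1$, which satisfies either kind of constraint in (7). If it is mixed, its constraint is of the second kind and reads $|T_{ij}(\lambda)|\le\theta$. So $p$ is feasible. ∎

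**Lemma 10.** *The algorithm of Fig. 1 stops with an exact solution after $O(n^2\log\Lambda)$ main iterations.*

*Proof.* Call $[\mu_c/G^2,\,G^2\mu_c]$ the *window* of the critical value $\mu_c$. Each iteration at least halves $\mu$, so at most $1+4\log_2G$ iterations have their parameter in a given window.

Suppose that $\mu$ lies in no window. If some critical value is smaller than $\mu$, let $\mu_c$ be the largest such value. Lemma 9 applies to every $\lambda\le 1$ with $\lambda^2\mu>G^2\mu_c$. So either the algorithm stops, or the optimal long step gives $\mu^+<G^2\mu_c$. If no critical value is smaller than $\mu$, then Lemma 9 applies to all $\lambda\in(0,1]$. In that case (7) is unbounded and the algorithm stops.

Thus each component of the complement of the windows contains the parameter of at most one iteration. There are at most $7n^2$ windows, and the bound follows. ∎

### 3.4 Complexity analysis

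Start $(P_\rho)$ with $s$ and $t$ basic, at

$$x=t=\frac\rho2e,\qquad f=\eta e,\qquad s=Mx+q+f,\qquad\mu=\frac{\rho\eta}2,\qquad\text{where }\ \eta=\rho\|M\|_\infty+2\|q\|_\infty .$$

Here $\|M\|_\infty$ is the largest absolute row sum. We have $\eta/2\le s_i\le3\eta/2$. So the entries of $v^2$ lie in $[\frac12,\frac32]$, the entries of $T$ are at most $2$ in absolute value, and (5) holds.

The complete algorithm makes trials $r=1,2,\dots$. Trial $r$ takes $\rho=2^{2^r}\omega\|q\|_1$ and runs Fig. 1 on $(P_\rho)$ for at most $n^22^r$ main iterations. The algorithm ends as soon as a trial returns a solution with $f=0$.

**Theorem 1.** *Let $M=M_0+Q$, where $M_0$ is a real $P_*(\kappa)$-matrix and $Q\ge0$ is a real diagonal matrix, and let $q\in\mathbf R^n$. Put $K=1+4\kappa$ and $\Lambda=2nK\chi(M_0)$. Suppose that $(P)$ is solvable. Given only $M_0$, $Q$ and $q$, the algorithm finds an exact solution after*

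$$O(Kn^{7/2}\log\Lambda)\ \text{principal pivots},\qquad O(K^2n^4\log\Lambda)\ \text{edge steps},\qquad O(n^2\log\Lambda)\ \text{long steps}.$$

*It uses $O(K^2n^6\log\Lambda)$ arithmetic operations, comparisons and square roots.*

*If any upper bound for $K\chi(M_0)^2$ is supplied, solvability need not be assumed. Within the same bounds, one run either solves $(P)$ or shows that it has no solution.*

*Proof.* By Lemmas 2 and 10, a full run on $(P_\rho)$ has $O(n^2\log\Lambda)$ main iterations, for every $\rho>0$. Once $2^r$ exceeds a suitable constant multiple of $\log\Lambda$, trial $r$ is not cut off, and $\rho$ exceeds the bound of Lemma 3. That trial returns a solution with $f=0$.

The iteration limits form a geometric sequence, so all the trials together use $O(n^2\log\Lambda)$ main iterations. Lemmas 5 and 6 give the cost of each one.

If an upper bound for $K\chi^2$ is known, take $\rho$ above the bound of Lemma 3 and make one full run. Then $(P)$ is solvable if and only if the output has $f=0$. ∎

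## 4. Two special cases

We report no numerical experiments. Instead we apply the analysis to two classes of problems, with operations counted as in Theorem 1.

**Corollary 1.** *Let $M$ be an integer $P_*(\kappa)$-matrix and $q$ an integer vector. Let $L$ be an integer such that $n$ and the absolute values of all minors of $[M\ \ q]$ are at most $2^L$. One run on $(P_\rho)$ with $\rho=2^{L+1}$ solves $(P)$ or shows that it has no solution. It uses $O(Kn^{3/2}(L+\log K))$ principal pivots and $O(K^2n^2(L+\log K))$ edge steps.*

*Proof.* Take $Q=0$, so that $\chi\le2^L$. The solution set of an LCP is a union of faces of its feasible polyhedron, so it contains a vertex if it is nonempty. A vertex for $(P)$ has $x^*\le2^Le$. By Lemma 3, the output of the run decides $(P)$.

Every nonzero minor of the matrix of $(P_\rho)$ is, up to sign, a minor of $M$. So $(P_\rho)$ has a solution whose positive entries are at least $2^{-L}$. Use this solution as $z^*$ in Section 3.3. Then all critical values are at least $2^{-2L}$.

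Initially $\mu\le2^{O(L)}$. After $O(L+\log K)$ main iterations, $\mu$ is below all windows, and the algorithm stops. Lemma 5 gives the counts. ∎

**Corollary 2.** *Consider the separable convex quadratic program*

$$\min\Big\{\tfrac12\sum_jd_jw_j^2+c^Tw\ :\ Aw\ge b,\ w\ge0\Big\},$$

*where $b$, $c$ and $d\ge0$ are real and $A$ is an integer matrix. Let $n$ be the total number of rows and columns of $A$, and let $\Delta\ge1$ bound the absolute values of its minors. An exact optimal solution can be found, or shown not to exist, in $O(n^6\log(2n\Delta))$ operations. For totally unimodular $A$ the bound is $O(n^6\log 2n)$.*

*Proof.* The optimality conditions form an LCP with

$$M_0=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad Q=\operatorname{diag}(d,0),\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Here $\kappa=0$. The space $\mathcal L(M_0)$ is the direct sum of $\{(w,Aw)\}$ and $\{(w',-A^Tw')\}$, on disjoint sets of coordinates. So Cramer's rule gives $\chi(M_0)\le\Delta$. Hadamard's inequality supplies a computable upper bound for $\chi(M_0)$, and the last part of Theorem 1 applies. ∎

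## 5. Concluding remarks

We have shown that a solvable $P_*(\kappa)$-LCP can be solved exactly, in real arithmetic, by a deterministic tableau method. Its operation count does not depend on $q$ or on a nonnegative diagonal matrix added to $M_0$. The main point is that, away from $O(n^2)$ windows of the barrier parameter, all complementarity products can be reduced in one step as far as the next window.

The number of main iterations depends on $\kappa$ only through a logarithm, and Lemmas 7–9 do not depend on how the centered point was found. The polynomial dependence on $\kappa$ comes from the centering phase alone. It would be interesting to lower it to the square root obtained in [4].

We also leave open whether the dependence on $\chi$ can be removed, and whether the bit sizes of the iterates can be controlled for rational data, as is done for flows in [14].
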